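\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{known}{Theorem A}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\X}{\bm{X}}
\newcommand{\Xt}{\tilde{\bm{X}}}
\newcommand{\W}{\bm{W}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmaj}{m_{\mathrm{maj}}}

\title{Beyond the Majority Vote:\\ Optimal Certificates for Hierarchical Randomized Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical randomized smoothing adds noise to each entity of an input (a pixel, a node) with probability $p$. It certifies the majority vote against adversaries that change at most $r$ entities by a bounded amount. Its Neyman-Pearson bound is tight, yet it carries a factor $p^r$ and certifies nothing once $p^r\le 1/2$. We show that this loss comes from the majority vote. We keep the smoothing distribution, the base classifier and the estimated label probabilities, and aggregate the predictions by a max-min rule instead. For every lower-level distribution, the resulting certificate holds whenever the original one does, with a strictly larger margin if $p<1$, and it places no ceiling on $r$. For Gaussian noise and top-label probability $p_1$ the certified radius is $\sigma\Phi^{-1}(1-(1-p_1)/p^{2r})$. We prove that no vote does better from $p_1$, and that no decision rule of any kind can replace $p^{2r}$ by more than $p^{2r-1}$. Finally, we give a polynomial-time predictor that comes within any fixed factor $1+\eta$ of the exponent $2r$.
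\end{abstract}

\section{Introduction}

Many adversaries are limited in two ways: they control few entities of an input, and they can change these entities only so much. Hierarchical randomized smoothing \citep{scholten2023} is designed for this threat model. It selects each entity with probability $p$, applies a lower-level noise distribution to the selected entities, and returns the majority vote of a base classifier.

The main theorem of \citet{scholten2023} reduces certification to the lower-level distribution. Let $L$ be the lower-level Neyman-Pearson bound, and let a label have probability $p_1$ at the clean input. After an attack on $r$ entities, its probability is at least
\begin{equation}\label{eq:old}
p^{r}\cdot L\Big(1-\frac{1-p_1}{p^{r}}\Big),
\end{equation}
and the prediction is certified if this exceeds $1/2$. The leading factor is expensive. If $p^r\le1/2$, not even a base classifier with $p_1=1$ is certified, a limitation that \citet{scholten2023} point out themselves. A sharper analysis cannot help, because some base classifier attains \eqref{eq:old}.

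Tightness for the majority vote does not mean that the majority vote makes the best use of the noisy predictions. This leads to the question: \textit{What is the strongest certificate that hierarchical smoothing can give, over all ways of aggregating its predictions?}

We answer it with a max-min vote. Each label names $r$ entities that must be noised, an opponent names $r$ more, and the score of the label is its probability under these constraints. We prove that the score after an attack is at least
\begin{equation}\label{eq:new}
L\Big(1-\frac{1-p_1}{p^{2r}}\Big).
\end{equation}
A score above $1/2$ again wins the vote. The leading factor has disappeared, and for $p<1$ this outweighs the larger exponent whenever \eqref{eq:old} gives a certificate. Only the aggregation changes. Training and the samples needed for certification stay the same.

Our contributions are:
\begin{itemize}[noitemsep,topsep=2pt]
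\item We prove \eqref{eq:new} and a matching upper bound for every lower-level distribution (Theorem~\ref{thm:main}). They dominate both the binary and the multi-class certificate of \citet{scholten2023} (Proposition~\ref{prop:dom}).
\item We prove that the binary certificate is optimal among all votes for Gaussian, sparse and ablation smoothing (Theorem~\ref{thm:opt}). For Gaussian noise we also find the exact optimum among arbitrary decision rules (Proposition~\ref{prop:all}).
\item We approach the optimal certificate with a polynomial-time predictor whose number of forward passes does not depend on the size of the input (Theorem~\ref{thm:eff}).
\end{itemize}

\section{Related work}

\textbf{Certificates for the majority vote.}
Randomized smoothing \citep{lecuyer2019,cohen2019} has tight certificates for Gaussian noise and for discrete noise \citep{lee2019,bojchevski2020}. Ablation certificates mask entities instead \citep{levine2020,scholten2022}, and \citet{jia2022} prove tightness results for them. Hierarchical smoothing contains both families. Later work handles composed and heterogeneous noise through $f$-differential privacy \citep{lyu2024}, privacy profiles \citep{saxena2026} and joint Neyman-Pearson problems \citep{delattre2026}. The last of these observes the same exponential ceiling for masking noise. These analyses all bound label probabilities at the perturbed input. For the hierarchical distribution and a given $p_1$ they therefore cannot exceed \eqref{eq:old}, which to our knowledge is still the best published bound in this setting. Other methods gather more statistics about the base classifier \citep{li2022}. Our certificate needs none.

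\textbf{Other aggregation rules.}
The idea closest to ours is the double masking of PatchCleanser \citep{xiang2022}. It looks for a first mask whose prediction survives every second mask, and it certifies an image against patches if all doubly masked predictions are correct. Our vote is a probabilistic version of this two-round argument. We add the combination with a lower-level certificate, the certification from one label probability without enumerating masks, and the proofs of dominance and optimality. Run-off elections \citep{rezaei2023,hammoudeh2024} improve on plurality voting when there are more than two labels, whereas our gain is present for two labels. \citet{steinke2025} aggregate a black-box function over overlapping subsets for private estimation.

\textbf{Decoding.}
Doubling the radius in order to decode uniquely is the half-distance principle of coding theory. \citet{tramer2022} uses it to turn robust detectors into robust classifiers, at a prohibitive computational cost. To obtain efficiency we hash entities into buckets and search over the buckets. We take this idea from local correction on the Boolean cube \citep{amireddy2024}. Hashing also underlies partition-based defenses \citep{levine2021}.

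\section{Preliminaries and background}\label{sec:pre}

Inputs are matrices $\X\in\mathcal X^{N\times D}$ whose rows $\bm x_i$ are the entities, and labels lie in $\{1,\dots,K\}$. For $r\ge1$ and $\epsilon>0$, the threat model $\cB(\X)$ consists of all $\Xt$ that differ from $\X$ in at most $r$ rows and satisfy $\|\X-\Xt\|\le\epsilon$ in an entrywise $\ell_p$-type norm. Our certificates use only that $\X\in\cB(\X)$ and that at most $r$ rows change, so other budgets are allowed too. We write $\cC=\{i:\bm x_i\ne\tilde{\bm x}_i\}$ for the changed rows and $\X_\cC$ for the corresponding submatrix.

\subsection{Hierarchical randomized smoothing}

Fix $p\in(0,1]$ and a lower-level distribution $\mu_{\bm x}$ for every possible row $\bm x$. To sample $(\W,\btau)\sim\Psi_{\X}$, draw independent indicators $\tau_i\sim\mathrm{Ber}(p)$. If $\tau_i=0$, set $\bm w_i=\bm x_i$. If $\tau_i=1$, row $i$ is \emph{selected}, and $\bm w_i\sim\mu_{\bm x_i}$ is drawn independently of the other rows. A base classifier $f$ maps $(\W,\btau)$ to a label and may be randomized. Its label probabilities are
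\[
p_{\X,y}=\Pr_{\Psi_{\X}}[f(\W,\btau)=y],
\]
and the majority vote is $\argmax_y p_{\X,y}$. Throughout, $\Delta=1-p^r$.

\subsection{Neyman-Pearson bounds}

Fix $\X$ and $\Xt$, and let $\mu_{\X_\cC}$ be the product of the $\mu_{\bm x_i}$ over $i\in\cC$. The lower-level certificate is the pair of functions
\[
U(a)=\sup\big\{\E_{\mu_{\Xt_\cC}}[h]\;:\;0\le h\le1,\ \E_{\mu_{\X_\cC}}[h]\le a\big\}\quad(a\ge0),\qquad L(a)=1-U(1-a)\quad(a\le1).
\]
By the lemma of \citet{neyman1933}, a possibly randomized likelihood ratio test attains the supremum. We have $U(a)=1$ for $a\ge1$. Constant tests give $U(a)\ge\min(a,1)$, with equality if $\cC=\emptyset$.

\begin{lemma}\label{lem:U}
$U$ is nondecreasing and concave on $[0,\infty)$, and $U(ta)\le t\,U(a)$ for $t\ge1$.
\end{lemma}
\begin{proof}
Increasing $a$ admits more tests. A convex combination of tests is admissible for the same combination of budgets. If $h$ is admissible for $ta$, then $h/t$ is admissible for $a$.
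\end{proof}

We compare against the following result. Our certificates do not rely on it.

\begin{known}[{\citealp[Theorems 1 and 2]{scholten2023}}]
With $q=p^{|\cC|}$, every label $y$ satisfies
\[
q\,L\Big(1-\frac{1-p_{\X,y}}{q}\Big)\;\le\;p_{\Xt,y}\;\le\;q\,U\Big(\frac{p_{\X,y}}{q}\Big)+1-q .
\]
\end{known}

\subsection{The existing certificate}

Suppose that $p_{\X,y^*}\ge p_1$ and that $p_{\X,y}\le p_2$ for all $y\ne y^*$. In practice these are Monte Carlo confidence bounds. The choice $p_2=1-p_1$ is always valid and gives the \emph{binary} certificate. Let $\overline U(a)$ be the supremum of $U(a)$ over $\Xt\in\cB(\X)$. \citet{scholten2023} certify $y^*$ if the worst lower bound of Theorem~A exceeds the worst upper bound, both taken at $q=1-\Delta$. This condition reads
\begin{equation}\label{eq:mmaj}
\mmaj:=1-2\Delta-(1-\Delta)\Big[\overline U\Big(\frac{1-p_1}{1-\Delta}\Big)+\overline U\Big(\frac{p_2}{1-\Delta}\Big)\Big]>0 .
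\end{equation}
It fails for every base classifier when $\Delta\ge1/2$.

\section{The max-min vote}\label{sec:vote}

The majority vote forgets which rows were selected in each sample. We use this information. For $S\subseteq[N]$, let
\[
p_{\X,y}(S)=\Pr_{\Psi_{\X}}\big[f(\W,\btau)=y\;\big|\;\tau_i=1\text{ for all }i\in S\big].
\]
The \textbf{max-min score} and the \textbf{max-min vote} are
\[
s_{\X,y}=\max_{|A|\le r}\ \min_{|B|\le r}\ p_{\X,y}(A\cup B),\qquad g_r(\X)=\argmax_y s_{\X,y},
\]
where $A,B\subseteq[N]$ and ties are broken arbitrarily. The vote depends on $r$, but not on $\epsilon$ or the norm.

\textbf{Example.}
Let $r=1$ and $p=0.4$, and let the noise mask selected rows. Suppose that $f$ always predicts $y$ around $\X$, but predicts $y'$ whenever it sees the perturbed row $\tilde{\bm x}_1$. At $\Xt$ the majority vote is $y'$, which has probability $0.6$. In the max-min vote, $y$ scores $1$ by choosing $A=\{1\}$, and $y'$ scores $0$ because every $A$ is answered by $B=\{1\}$.

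\begin{proposition}\label{prop:basic}
Let $y\ne y'$. Then $s_{\X,y}+s_{\X,y'}\le1$. Moreover, if $p_{\X,y}(S)>p_{\X,y'}(S)$ for all $|S|\le2r$, then $s_{\X,y}>s_{\X,y'}$.
\end{proposition}

The proof is in Appendix~\ref{app:cert}. So a score above $1/2$ wins. The two votes can disagree only where forcing $2r$ rows to be selected removes the lead of the majority label.

\section{Provable robustness certificates for the max-min vote}\label{sec:cert}

We first treat one perturbed input and then the whole threat model. We then show that the certificate is (\textbf{1}) \textbf{optimal} and (\textbf{2}) nearly attained by an \textbf{efficient} predictor.

\subsection{Point-wise robustness certificates}

\begin{theorem}[Neyman-Pearson bounds for the max-min vote]\label{thm:main}
Let $\X$ and $\Xt$ differ in the rows $\cC$, where $|\cC|\le r$, and put $\omega=p^{|\cC|+r}$. For every lower-level distribution, base classifier and label $y$,
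\[
L\Big(1-\frac{1-p_{\X,y}}{\omega}\Big)\;\le\;s_{\Xt,y}\;\le\;U\Big(\frac{p_{\X,y}}{\omega}\Big).
\]
\end{theorem}

\noindent\textit{Proof sketch} (full proof in Appendix~\ref{app:cert}).
Take $A=\cC$ for the lower bound and $B=\cC$ for the upper bound. Whatever the other set is, we then condition on an event of probability at least $\omega$ on which all perturbed rows are noised. At the clean input, this multiplies the probability of any outcome by at most $1/\omega$. Given the event, $\X$ and $\Xt$ differ only through the lower-level distribution on $\cC$.\hfill$\square$

\medskip
\textbf{Implications.}
Like Theorem~A, Theorem~\ref{thm:main} calls an existing lower-level certificate at a transformed probability. Unlike Theorem~A, it leaves the output of that certificate untouched, because samples that expose a perturbed row no longer count for the adversary.

\textbf{Special cases.}
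For $p=1$ the scores are the label probabilities, and we recover the lower-level certificate. For $\Xt=\X$ we have $\omega=1-\Delta$, so $g_r$ agrees with the majority vote wherever the top label leads by more than $\Delta$.

\subsection{Regional robustness certificates}

With $p_1$, $p_2$ and $\overline U$ as in \eqref{eq:mmaj}, define the margin
\begin{equation}\label{eq:m}
m(\omega)=1-\overline U\Big(\frac{1-p_1}{\omega}\Big)-\overline U\Big(\frac{p_2}{\omega}\Big),\qquad 0<\omega\le1 .
\end{equation}
It is nondecreasing in $\omega$.

\begin{corollary}\label{cor:reg}
If $m(p^{2r})>0$, then $g_r(\Xt)=y^*$ for all $\Xt\in\cB(\X)$.
\end{corollary}
\begin{proof}
Since $p^{|\cC|+r}\ge p^{2r}$, Theorem~\ref{thm:main} gives $s_{\Xt,y^*}-s_{\Xt,y}\ge m(p^{2r})$ for all $y\ne y^*$.
\end{proof}

Checking this condition costs the same as checking \eqref{eq:mmaj}. No score has to be computed.

\begin{proposition}[Dominance]\label{prop:dom}
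For $0<\omega\le1-\Delta$ we have $\omega\,m(\omega)\ge\mmaj+\omega-(1-2\Delta)$. In particular,
\[
m(p^{2r})\;\ge\;\frac{\mmaj+\Delta^2}{(1-\Delta)^2}.
\]
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:U} with $t=(1-\Delta)/\omega$ and take the supremum over $\Xt$. This gives $\omega\,\overline U(a/\omega)\le(1-\Delta)\,\overline U(a/(1-\Delta))$. Adding these inequalities for $a=1-p_1$ and $a=p_2$ yields $\omega-\omega\,m(\omega)\le1-2\Delta-\mmaj$. For the second claim put $\omega=(1-\Delta)^2$.
\end{proof}

Every input certified by \eqref{eq:mmaj} is therefore certified by Corollary~\ref{cor:reg}, with the same label. For a fixed base classifier and threat model, certified accuracy cannot decrease.

\subsection{Optimality}

A \emph{vote} is any rule that computes a label from $\X$ and the joint law of $(\btau,f(\W,\btau))$ under $\Psi_{\X}$. It may depend on the threat model. A rule \emph{certifies level} $\beta$ if, for all $f$, $\X$ and $y$ with $p_{\X,y}\ge1-\beta$, it returns $y$ on all of $\cB(\X)$. By Corollary~\ref{cor:reg}, $g_r$ certifies level $\beta$ if $\overline U(\beta/p^{2r})<1/2$ for all $\X$. The next theorem is the converse.

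\begin{theorem}[Optimality among votes]\label{thm:opt}
Let $N\ge2r$. Let $\bm u,\bm v\in\mathcal X^{r\times D}$ differ in every row, and suppose that replacing rows equal to $\bm u$ by $\bm v$ is an admissible perturbation wherever they occur. Let $U$ be the lower-level certificate of this perturbation. If $U(\beta/p^{2r})\ge1/2$, then no vote certifies level $\beta$.
\end{theorem}

\noindent\textit{Proof sketch} (full proof in Appendix~\ref{app:opt}).
We attack two clean inputs with different labels on disjoint sets of rows, so that both become the same $\Xt$. Each base classifier errs only when all $2r$ rows are selected. On that event it behaves like a fair coin at $\Xt$, and the vote sees the same law in both cases.\hfill$\square$

\subsection{Efficient prediction}\label{sec:eff}

Evaluating $g_r$ at an ambiguous input can require a search over about $N^{2r}$ pairs of sets. We remove the dependence on $N$ by drawing the indicators in correlated batches.

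Let $p<1$. Choose positive integers $k,b,M$ with $M\ge k+2b$ and $\theta:=M(1-p)/k\le1$. Draw a hash function $H:[N]\to\{0,1,\dots,M\}$ with independent values, where each bucket $j\ge1$ has probability $(1-p)/k$. Draw an independent uniform $k$-subset $I\subseteq[M]$, and set $\tau_i=0$ if and only if $H(i)\in I$. For every fixed $I$ the $\tau_i$ are independent $\mathrm{Ber}(p)$ variables, so $(\W,\btau)$ still has law $\Psi_{\X}$. The \textbf{bucketed score} is
\[
\bar s_{\X,y}=\E_H\Big[\max_{|A|\le b}\ \min_{|B|\le b}\ \Pr\big[f(\W,\btau)=y\;\big|\;H,\ I\cap(A\cup B)=\emptyset\big]\Big],\qquad A,B\subseteq[M].
\]

\begin{proposition}\label{prop:bucket}
Let $\omega=\binom{M-2b}{k}\big/\binom Mk$ and $\gamma_0=\Pr[\mathrm{Bin}(r,\theta)>b]$. If $|\cC|\le r$, then
\[
L\Big(1-\frac{1-p_{\X,y}}{\omega}\Big)-\gamma_0\;\le\;\bar s_{\Xt,y}\;\le\;U\Big(\frac{p_{\X,y}}{\omega}\Big)+\gamma_0 .
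\]
Hence the vote $\argmax_y\bar s_{\X,y}$ is certified if $m(\omega)>2\gamma_0$.
\end{proposition}

The proof (Appendix~\ref{app:eff}) averages over $H$ by Jensen's inequality. A single hash function need not represent $\Psi_{\X}$ well, and so few buckets suffice.

\begin{theorem}[Efficient max-min vote]\label{thm:eff}
Let $p<1$, $0<\eta\le\Delta/4$ and $\gamma,\alpha\in(0,1/2]$. There is a randomized predictor with the following properties.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item If $m(p^{2(1+\eta)r})>4\gamma$, then on each $\Xt\in\cB(\X)$ it returns $y^*$ with probability at least $1-\alpha$.
\item If $\gamma\le\Delta^2/8$, the condition in (i) holds whenever $\mmaj>0$.
\item It draws and classifies $O\big(\gamma^{-4}p^{-2(1+\eta)r}\log\frac K\alpha\log\frac{KT}{\alpha\gamma}\big)$ noisy inputs. Its remaining work is polynomial in this number, $K$ and $T$, where
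\[
T\le(45/\eta)^{2b}p^{-3r},\qquad b\le\min\Big\{r,\ O\Big(\eta^{-2}\log\frac1{p^r\gamma}\Big)\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:eff}. For fixed $\eta$ the cost is polynomial in $p^{-r}$, $1/\gamma$, $K$ and $\log(1/\alpha)$. For fixed $r$ it is also polynomial in $1/\eta$. The quantity $p^{-r}$ is small compared with the cost of certification. Indeed, a Clopper-Pearson bound from $n$ samples at confidence at least $1/2$ has $1-p_1\ge1-2^{-1/n}\ge1/(2n)$, so the binary certificate already requires $n>p^{-2r}$.

\section{Initializing the max-min vote}\label{sec:init}

We now specialize to the three lower-level distributions of \citet{scholten2023}. All optimality statements assume $N\ge2r$.

\subsection{The max-min vote using Gaussian smoothing}

Let $\mathcal X=\mathbb R$ and $\mu_{\bm x}=\mathcal N(\bm x,\sigma^2\bm I)$, and use the Frobenius norm. Then $U(a)=\Phi(\Phi^{-1}(a)+\|\X-\Xt\|/\sigma)$ on $[0,1]$, where $\Phi$ is the standard normal distribution function \citep{cohen2019}. Substituting this into Corollary~\ref{cor:reg} and Theorem~\ref{thm:opt} gives the following.

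\begin{corollary}\label{cor:gauss}
If $1-p_1+p_2<p^{2r}$, then $g_r=y^*$ on $\cB(\X)$ whenever
\[
\epsilon<\frac\sigma2\Big(\Phi^{-1}\Big(1-\frac{1-p_1}{p^{2r}}\Big)-\Phi^{-1}\Big(\frac{p_2}{p^{2r}}\Big)\Big).
\]
The vote $g_r$ certifies every level $\beta<p^{2r}\Phi(-\epsilon/\sigma)$, and no vote certifies any level $\beta\ge p^{2r}\Phi(-\epsilon/\sigma)$.
\end{corollary}

The threshold is positive for all $p$, $r$ and $\epsilon$. Little is gained even by rules that are not votes.

\begin{proposition}\label{prop:all}
Consider arbitrary rules that map $(f,\X)$ to a label, with no limit on computation. Some rule certifies level $\beta$ if $\beta<\beta^*$, and none does if $\beta>\beta^*$, where
\[
\beta^*=\min\Big\{p^{2r-1}\,\Phi\Big(-\frac\epsilon\sigma\Big),\ p^{2r}\,\Phi\Big(-\frac{\epsilon}{\sqrt2\,\sigma}\Big)\Big\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:opt}. For $p<1$ it follows that a level which $g_r$ fails to certify for $r$ rows is certified by no rule for $r+1$ rows.

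\subsection{The max-min vote using sparse smoothing}

Let $\mathcal X=\{0,1\}$, let the noise flip zeros and ones independently with probabilities $p_+$ and $p_-$, and let the adversary add at most $r_a$ and delete at most $r_d$ ones. Unchanged entries have the same law under both inputs, and a test may ignore changed entries. Hence $U$ depends only on the numbers of additions and deletions, and it is nondecreasing in both. The worst case $U_{r_a,r_d}$ is the linear program of \citet{bojchevski2020}, and the binary certificate becomes
\[
U_{r_a,r_d}\big((1-p_1)/p^{2r}\big)<1/2 .
\]
If $r\le r_a+r_d\le rD$, the flips can be spread over exactly $r$ rows. Theorem~\ref{thm:opt} then shows that no vote certifies a larger level.

\subsection{The max-min vote using ablation smoothing}

If selected rows are masked, then $U(a)=\min(a,1)$ for perturbations of any size.

\begin{corollary}\label{cor:abl}
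Under ablation smoothing, $g_r$ is robust to arbitrary changes of $r$ rows if $p_1-p_2>1-p^{2r}$. It certifies every level $\beta<p^{2r}/2$, and no vote certifies any level $\beta\ge p^{2r}/2$.
\end{corollary}

The majority vote needs $p_1-p_2>2(1-p^r)$. The proof of Theorem~\ref{thm:main} uses only a lower bound on the probability that $2r$ given rows are selected. It therefore also covers the masks of \citet{levine2020}, which retain exactly $k\le N-2r$ rows, with $p^{2r}$ replaced by $\binom{N-2r}{k}/\binom Nk$. By the union bound, their condition $p_1-p_2>2-2\binom{N-r}{k}/\binom Nk$ implies the new one.

\section{Numerical evaluation}

Table~\ref{tab} evaluates the binary Gaussian certificates at $p=0.85$, a value at which \citet{scholten2023} report dominating points on CIFAR10. The entries come from the formulas and involve no trained model.

\begin{table}[ht]
\centering
\caption{Certified radius $\epsilon/\sigma$ for $p=0.85$. The bucketed vote uses $M=20$, $k=3$ and $b=r$, so that $\gamma_0=0$. A dash means that there is no certificate.}\label{tab}
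\medskip
\begin{tabular}{llcccccc}
\toprule
$p_1$ & Vote & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r=5$ & $r=10$\\
\midrule
$0.90$ & Majority & 0.96 & 0.59 & 0.09 & -- & -- & --\\
 & Bucketed & 1.08 & 0.83 & 0.49 & -- & -- & --\\
 & Max-min & 1.09 & 0.87 & 0.63 & 0.34 & -- & --\\
\midrule
$0.99$ & Majority & 2.04 & 1.70 & 1.24 & 0.35 & -- & --\\
 & Bucketed & 2.20 & 2.05 & 1.86 & 1.63 & 1.31 & --\\
 & Max-min & 2.20 & 2.07 & 1.93 & 1.79 & 1.64 & 0.65\\
\bottomrule
\end{tabular}
\end{table}

\textbf{The gain grows with the number of rows.}
At $p_1=0.99$ the radius for $r=4$ grows about fivefold, and the largest certifiable $r$ rises from $4$ to $12$.

\textbf{Few buckets suffice for small $r$.}
For $r=3$ the bucketed vote compares $60{,}460$ conditioning sets per hash function, at any image size, and keeps most of the gain.

\section{Discussion}

Our results certify a different smoothed classifier from the one in \citet{scholten2023}. Since Theorem~A is tight, this cannot be avoided when only $p_1$ is known, but it has costs. First, prediction at ambiguous inputs is slower, and the degree of the polynomial in Theorem~\ref{thm:eff} grows as $\eta\to0$. Second, the two votes may disagree where the majority leads by at most $\Delta$, and we have not measured the effect on clean accuracy. Third, $r$ must be fixed in advance, and Proposition~\ref{prop:dom} compares the certificates at that $r$. Appendix~\ref{app:opt} shows that, already for ablation, no vote is optimal for two different values of $r$.

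\textbf{Future work.}
Our optimality results allow the base classifier to see $\btau$, as in the original framework. For discrete noise, hiding $\btau$ from it or letting the decision rule inspect $\W$ may give stronger certificates. We leave both questions open.

\textbf{Broader impact.}
Models trained for hierarchical or ablation smoothing obtain the stronger guarantees without retraining. The guarantees hold only if the new vote is also the one used at deployment.

\section{Conclusion}

The ceiling $p^r>1/2$ of hierarchical smoothing belongs to the majority vote and not to the smoothing distribution. A max-min vote over the same noisy predictions removes it and improves the certificate for every lower-level distribution. For Gaussian, sparse and ablation smoothing, its binary certificate is the best that any vote can offer, and it can be approached in polynomial time.

\appendix

\section{Robustness certificates (Proofs of Sections~\ref{sec:vote} and~\ref{sec:cert})}\label{app:cert}

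\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Let $A$ and $A'$ attain the maxima for $y$ and $y'$. Using each as the reply to the other gives
\[
s_{\X,y}+s_{\X,y'}\le p_{\X,y}(A\cup A')+p_{\X,y'}(A'\cup A)\le1 .
\]
Under the additional hypothesis, $s_{\X,y}\ge\min_Bp_{\X,y}(A'\cup B)>\min_Bp_{\X,y'}(A'\cup B)=s_{\X,y'}$, since the minima range over finitely many sets.
\end{proof}

The next lemma allows any distribution of the indicators. We write $\Pr_{\X}$ for probabilities when the input is $\X$.

\begin{lemma}[Conditional Neyman-Pearson bound]\label{lem:transfer}
Let $\btau$ be a function of a discrete random variable $I$ whose law does not depend on the input. Given $I$, generate $\W$ from $\btau$ as in Section~\ref{sec:pre}. Let $E$ be an event determined by $I$, with $\Pr[E]\ge\omega>0$, on which all rows of $\cC$ are selected. Then every set $Y$ of labels satisfies
\[
\Pr\nolimits_{\Xt}[f\in Y\mid E]\;\le\;U\big(\Pr\nolimits_{\X}[f\in Y\mid E]\big)\;\le\;U\big(\Pr\nolimits_{\X}[f\in Y]/\omega\big).
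\]
\end{lemma}
\begin{proof}
Let $R$ consist of $I$ and the rows of $\W$ outside $\cC$. The inputs agree outside $\cC$, so $R$ has the same conditional law given $E$ under both. For every value of $I$ in $E$, the block $\W_\cC$ is independent of the other rows. Its law is $\mu_{\X_\cC}$ under $\X$ and $\mu_{\Xt_\cC}$ under $\Xt$, regardless of that value. Hence $\W_\cC$ and $R$ are independent given $E$.

Let $h(\bm w)$ be the probability that $f\in Y$ when $\W_\cC=\bm w$ and $R$ is drawn from its conditional law given $E$. Then $0\le h\le1$ and
\[
\Pr\nolimits_{\X}[f\in Y\mid E]=\E_{\mu_{\X_\cC}}[h],\qquad \Pr\nolimits_{\Xt}[f\in Y\mid E]=\E_{\mu_{\Xt_\cC}}[h].
\]
The first inequality now follows from the definition of $U$. The second follows from $\Pr_{\X}[f\in Y\mid E]\le\Pr_{\X}[f\in Y]/\omega$ and monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S\supseteq\cC$ with $|S|\le|\cC|+r$. The event $E$ that all rows of $S$ are selected has probability $p^{|S|}\ge\omega$. Apply Lemma~\ref{lem:transfer} with $I=\btau$, once to $Y=\{y\}$ and once to its complement:
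\[
p_{\Xt,y}(S)\le U\Big(\frac{p_{\X,y}}\omega\Big),\qquad 1-p_{\Xt,y}(S)\le U\Big(\frac{1-p_{\X,y}}\omega\Big).
\]
Since $|\cC|\le r$, the set $\cC$ is an admissible choice for $A$ and for $B$. Therefore
\[
\min_{|B|\le r}p_{\Xt,y}(\cC\cup B)\;\le\;s_{\Xt,y}\;\le\;\max_{|A|\le r}p_{\Xt,y}(A\cup\cC).
\]
All sets $\cC\cup B$ and $A\cup\cC$ are of the form $S$ above. With $1-U(a)=L(1-a)$ we obtain both bounds.
\end{proof}

\section{Optimality (Proofs of Sections~\ref{sec:cert} and~\ref{sec:init})}\label{app:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The supremum defining $U$ is attained, so some test $h$ has $\E_{\mu_{\bm u}}[h]\le\beta/p^{2r}$ and $\E_{\mu_{\bm v}}[h]\ge1/2$. After scaling $h$ down we may assume that $\E_{\mu_{\bm v}}[h]=1/2$.

Choose disjoint sets $\cC_1,\cC_2$ of $r$ rows each. Let $\Xt$ equal $\bm v$ on each of them, and fix its other rows arbitrarily. For $j\in\{1,2\}$, obtain $\X^j$ from $\Xt$ by placing $\bm u$ on $\cC_j$. Then $\Xt\in\cB(\X^j)$. Let $E_j$ be the event that all rows of $\cC_j$ are selected. Define $f_j(\W,\btau)$ by the first case that applies:
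\begin{enumerate}[noitemsep]
\item If some $i\in\cC_j$ has $\tau_i=0$ and $\bm w_i\ne\tilde{\bm x}_i$, output $j$.
\item On $E_1\cap E_2$, output $3-j$ with probability $h(\W_{\cC_j})$, and $j$ otherwise.
\item On $E_2\setminus E_1$, output $2$.
\item Otherwise, output $1$.
\end{enumerate}
Consider $f_j$ at $\X^j$. Outside $E_j$ case 1 applies, because $\bm u$ and $\bm v$ differ in every row. On $E_j\setminus E_{3-j}$, case 3 or 4 gives the output $j$. Errors thus occur only on $E_1\cap E_2$, and $1-p_{\X^j,j}=p^{2r}\E_{\mu_{\bm u}}[h]\le\beta$.

Now consider $f_j$ at $\Xt$, where case 1 never applies. Given $\btau$, the label is uniform on $\{1,2\}$ on $E_1\cap E_2$, it is $2$ on $E_2\setminus E_1$, and it is $1$ elsewhere. This law does not depend on $j$, so a vote returns the same label at $\Xt$ for $f_1$ and $f_2$. To certify level $\beta$, it would have to return $1$ for $f_1$ and $2$ for $f_2$.
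\end{proof}

For Gaussian noise, $h$ can be taken to be the indicator of a half-space, so deterministic base classifiers suffice.

\textbf{Two radii.}
For ablation, repeat the construction with $|\cC_1|=r_1$ and $|\cC_2|=r_2$, where $r_1+r_2\le N$. In case 2, let both classifiers output $2$ with the same probability $\lambda\in[0,1]$. Their clean errors are $\lambda p^{r_1+r_2}$ and $(1-\lambda)p^{r_1+r_2}$, and they again induce the same law at $\Xt$. A single vote that certifies level $\beta_j$ for $r_j$ rows, $j=1,2$, must therefore have $\beta_1+\beta_2<p^{r_1+r_2}$. If $p<1$ and $r_1\ne r_2$, the two thresholds of Corollary~\ref{cor:abl} sum to $(p^{2r_1}+p^{2r_2})/2>p^{r_1+r_2}$. Hence no vote attains both.

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Let $\X^1$ and $\X^2$ differ in exactly $\ell$ rows and have distance $d$. Put $a=\Phi(-d/(2\sigma))$, and let $E$ be the event that these $\ell$ rows are all selected. We use two facts.

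\emph{(a) For every $f$ and $y_1\ne y_2$, we have $\max_j(1-p_{\X^j,y_j})\ge p^\ell a$.}
Suppose that $1-p_{\X^1,y_1}<p^\ell a$. Lemma~\ref{lem:transfer} gives $\Pr_{\X^2}[f\ne y_1\mid E]\le U(a)=\Phi(d/(2\sigma))=1-a$. Hence $1-p_{\X^2,y_2}\ge p_{\X^2,y_1}\ge p^\ell a$.

\emph{(b) If $\ell\ge1$, some $f$ has $1-p_{\X^j,j}=p^\ell a$ for both $j$.}
Outside $E$, an unselected differing row reveals $j$, and $f$ outputs it. On $E$, let $f$ output the index of the input nearer to $\W$. This errs with conditional probability $a$.

\emph{Levels $\beta<\beta^*$.}
Suppose that $\Xt\in\cB(\X^1)\cap\cB(\X^2)$. Then $\ell\le2r$ and $d\le2\epsilon$. If $\ell=2r$, the two perturbations affect disjoint rows, so $d\le\sqrt2\,\epsilon$. In all cases $p^\ell a\ge\beta^*>\beta$. By (a), for given $f$ and $\Xt$ there is at most one label $y$ such that $p_{\X,y}\ge1-\beta$ for some $\X$ with $\Xt\in\cB(\X)$. The rule that returns this label whenever it exists certifies level $\beta$.

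\emph{Levels $\beta>\beta^*$.}
Let $\Xt=\bm0$. If the second term attains the minimum in $\beta^*$, take $\X^1$ and $\X^2$ of norm $\epsilon$, each with exactly $r$ nonzero rows, on disjoint sets of rows. Then $\ell=2r$ and $d=\sqrt2\,\epsilon$. Otherwise, take them of norm $\epsilon$ with $r$ nonzero rows each and exactly one position in common, where their rows are opposite. Then $\ell=2r-1$, and $d\to2\epsilon$ as the other rows tend to zero. In both cases we can arrange $p^\ell a\le\beta$. For the classifier from (b), a rule that certifies level $\beta$ would have to return both $1$ and $2$ at $\Xt$.
\end{proof}

\section{Efficient prediction (Proofs of Section~\ref{sec:eff})}\label{app:eff}

Write $p^H_{\X,y}=\Pr_{\X}[f=y\mid H]$, and let $s^H_{\X,y}$ be the max-min inside the expectation that defines $\bar s_{\X,y}$. Since the bucketed sample has law $\Psi_{\X}$, we have $\E_H[p^H_{\X,y}]=p_{\X,y}$.

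\begin{proof}[Proof of Proposition~\ref{prop:bucket}]
Let $J=H(\cC)\setminus\{0\}$. Its size is at most the number of $i\in\cC$ with $H(i)\ne0$, which has law $\mathrm{Bin}(|\cC|,\theta)$. Hence $\Pr[|J|>b]\le\gamma_0$.

Fix $H$ with $|J|\le b$, and let $J\subseteq S\subseteq[M]$ with $|S|\le2b$. The event $I\cap S=\emptyset$ has probability at least $\omega$, and on it all rows of $\cC$ are selected. So Lemma~\ref{lem:transfer} applies conditionally on $H$. Choosing $B=J$ and $A=J$, as in the proof of Theorem~\ref{thm:main}, gives
\[
s^H_{\Xt,y}\le U\Big(\frac{p^H_{\X,y}}\omega\Big)+\mathbf 1[|J|>b],\qquad
1-s^H_{\Xt,y}\le U\Big(\frac{1-p^H_{\X,y}}\omega\Big)+\mathbf 1[|J|>b].
\]
Both inequalities are trivial when $|J|>b$, so they hold for every $H$. Take expectations and apply Jensen's inequality to the concave function $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Put $q=p^r$, $t=1-p$ and $\xi=\eta/4\le1/16$. Note that $\Delta\le rt\le\ln(1/q)$.

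\emph{Step 1: parameters.}
Let
\[
\theta_*=\max\Big\{\frac t\xi,\ \frac{3\ln(1/\gamma)}{\xi^2r}\Big\}.
\]
If $(1+\xi)\theta_*\ge1$, set $\theta_0=1$ and $b=r$ (first case). Otherwise set $\theta_0=\theta_*$ and $b=\lfloor(1+\xi)\theta_*r\rfloor$ (second case). In both cases
\[
\theta_0r\le b\le\min\{r,(1+\xi)\theta_*r\},
\]
where in the second case the left inequality uses $\xi\theta_*r\ge3\ln2/\xi\ge1$. As $rt\le\ln(1/q)$, this proves the bound on $b$ in (iii). Now set
\[
t'=t/\theta_0,\qquad p'=1-t',\qquad k=\Big\lceil\frac{4bt'}{p'\xi}\Big\rceil,\qquad M=\lfloor k/t'\rfloor .
\]
We have $p'=p$ in the first case and $t'\le\xi$ in the second, so $0<p'<1$. Also $\theta=Mt/k\le\theta_0\le1$. In the first case $\gamma_0=0$. In the second, the Chernoff bound gives
\[
\gamma_0\le\Pr[\mathrm{Bin}(r,\theta_0)>(1+\xi)\theta_0r]\le\exp(-\xi^2\theta_0r/3)\le\gamma .
\]

\emph{Step 2: the probability $\omega$.}
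Let $x=2bt'/k$, so that $x\le p'\xi/2\le1/2$. For $0\le j\le2b-1$ we have $M-j>k/t'-2b=(1-x)k/t'$. Hence
\[
1-\frac k{M-j}>1-\frac{t'}{1-x}\ge1-t'(1+p'\xi)=p'(1-\xi t')\ge(p')^{1+\xi}>0,
\]
where we used $1/(1-x)\le1+2x$ and Bernoulli's inequality. Taking $j=2b-1$ shows that $M\ge k+2b$, so the parameters are admissible. Moreover,
\[
\omega=\prod_{j=0}^{2b-1}\Big(1-\frac k{M-j}\Big)\ge(p')^{2b(1+\xi)} .
\]
In the first case $(p')^b=q$. In the second, $\ln p'\ge-t'/(1-\xi)$ and $bt'\le(1+\xi)rt\le(1+\xi)\ln(1/q)$, so $(p')^b\ge q^{(1+\xi)/(1-\xi)}$. Since $(1+\xi)^2/(1-\xi)\le1+4\xi$ for $\xi\le1/5$, both cases give
\begin{equation}\label{eq:omega}
\omega\ge(p')^{2b(1+\xi)}\ge q^{2(1+\eta)}=:\omega_* .
\end{equation}

\emph{Step 3: size of the search.}
There are at most $T:=(\mathrm eM/b)^{2b}$ pairs $(A,B)$. We have $1/t'=\theta_0/t\le b/(rt)\le b/\Delta\le b/(4\eta)$, and therefore
\[
M\le\frac{4b}{p'\xi}+\frac1{t'}\le\frac{16.25\,b}{p'\eta}.
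\]
By \eqref{eq:omega}, $(p')^{2b}\ge q^3$. Thus $T\le(45/\eta)^{2b}q^{-3}$.

\emph{Step 4: the predictor.}
Let
\[
n_0=\Big\lceil\frac{2\ln(4K/\alpha)}{\gamma^2}\Big\rceil,\qquad n_1=\Big\lceil\frac{4\ln(4n_0KT/\alpha)}{\omega\gamma^2}\Big\rceil .
\]
On input $\Xt$, draw $n_0$ independent hash functions. For each, draw $n_1$ independent pairs $(I,\W)$ and classify them. For every $S=A\cup B$ and label $y$, compute the frequency of $y$ among the $n_S$ samples with $I\cap S=\emptyset$, and set it to $0$ if $n_S=0$. Take the max-min of these frequencies, average over the hash functions, and return a label with the largest average. This uses $n_0n_1$ noisy inputs and $O(n_0T(n_1M+K))$ further operations. Since $M\le T$ and $\omega\ge\omega_*$, claim (iii) follows.

\emph{Step 5: accuracy.}
Given $H$ and $n_S$, Hoeffding's inequality bounds the probability that a frequency is off by more than $\gamma/2$ by $2\exp(-n_S\gamma^2/2)$. This is trivially true for $n_S=0$. The count $n_S$ is binomial with success probability at least $\omega$, so
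\[
\E\big[2\exp(-n_S\gamma^2/2)\big]\le2\exp\big(-n_1\omega(1-\mathrm e^{-\gamma^2/2})\big)\le2\exp(-n_1\omega\gamma^2/4)\le\frac{\alpha}{2n_0KT}.
\]
By the union bound, all frequencies are accurate to $\gamma/2$ with probability at least $1-\alpha/2$. In that case each computed max-min is within $\gamma/2$ of $s^H_{\Xt,y}$. By Hoeffding's inequality again, with probability at least $1-\alpha/2$ the average of the $n_0$ values $s^H_{\Xt,y}$ is within $\gamma/2$ of $\bar s_{\Xt,y}$ for every $y$. So all estimated scores are accurate to $\gamma$ with probability at least $1-\alpha$.

Proposition~\ref{prop:bucket} and \eqref{eq:omega} give $\bar s_{\Xt,y^*}-\bar s_{\Xt,y}\ge m(\omega_*)-2\gamma>2\gamma$ for all $y\ne y^*$. The predictor then returns $y^*$, which proves (i).

\emph{Step 6: dominance.}
Since $\ln(1/q)\le\Delta/q$ and $\eta\le\Delta/4$,
\[
\omega_*\ge q^2\big(1-2\eta\ln(1/q)\big)\ge q^2-2\eta q\Delta\ge1-2\Delta+\Delta^2/2 .
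\]
If $\mmaj>0$, Proposition~\ref{prop:dom} gives $\omega_*m(\omega_*)>\Delta^2/2$. Hence $m(\omega_*)>\Delta^2/2\ge4\gamma$, which proves (ii).
\end{proof}

\end{document}
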